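# An Exact Sample Threshold for Fitting Boltzmann Machines to Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected Boltzmann machine (Ising model) is fitted by matching the pairwise correlations of the data. With too few samples the couplings diverge, and the maximum likelihood estimator (MLE) does not exist. How many samples are needed? For uniformly random data on $n$ spins we determine this number exactly: the MLE never exists with $n-1$ samples, and it exists with high probability with $n$ samples. The transition is discontinuous. A constant number of samples below the threshold, the fit memorizes the data, while at the threshold its entropy is $(\log 2-\frac12+o(1))n$. As consequences, we determine up to an additive constant the rank at which a random sign component decomposition stops being unique, and the number of random patterns that a quadratic energy can store as ground states.

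## 1 Introduction

A basic question about a statistical model is how much data it needs before its likelihood has a maximizer. For a centered Gaussian in $\mathbb R^n$ the answer is $n$ samples, because the only obstruction is a singular sample covariance. For logistic regression with random labels it is about $2n$. We study the question for the binary counterpart of the Gaussian, the Boltzmann machine without hidden units.

Here a nonsingular covariance is not enough. Consider the samples
$$(1,1,-1),\qquad(1,-1,1),\qquad(-1,1,1).$$
They are linearly independent, but each minimizes $x_1x_2+x_1x_3+x_2x_3$ over the cube. Adding a positive multiple of this function to any energy increases the likelihood, so no maximizer exists. Every facet of the *cut polytope* gives an obstruction of this kind. These facets have no known description, and deciding membership in the polytope is NP-hard [8]. How many random samples does it take to escape all of them at once?

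### 1.1 Main Results and Techniques

We show that $n$ uniform samples suffice (Theorem 1), exactly as in the Gaussian case. This follows from a stronger statement (Theorem 2). With high probability, *every* nonconstant quadratic energy has at least $(2/\sqrt e)^ne^{-o(n)}$ configurations strictly below its average on the $n$ samples. The base $2/\sqrt e$ is optimal, and it gives the entropy of the fitted model (Theorem 3).

The energy may depend arbitrarily on the data, so we avoid a union bound over energies. We instead build one measure that serves for all of them, by reweighting the Gaussian with the sample covariance until it sits near the vertices of the cube. A second moment argument over the rows of the data matrix controls the derivatives of the weight. Gaussian integration by parts then controls the first three moments of every quadratic function, and these moments force the function below its sample average.

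Our results concern uniform data. We do not treat samples from a general Ising model, or the cost of computing the MLE.

### 1.2 Related Work

Polyhedral criteria for the existence of the MLE in discrete exponential families are classical [3, 10]. Bogdan, Bosy and Skalski [4] derive sample thresholds for several such families, including independent spins. The threshold for logistic regression is due to Cover [7] for random labels, and to Candès and Sur [6] in the presence of a signal. For Gaussian graphical models see [5, 26].

For the Ising model, the natural sufficient condition is that no spin be linearly separable given the others. By Cover's count this requires about $2n$ samples. We know of no earlier upper bound below that value.

Kueng and Tropp [15] ask when a correlation matrix has a unique decomposition into rank-one sign matrices. Their sufficient condition, Schur independence, allows about $\sqrt{2n}$ components, and Luh [17] shows that random components satisfy it up to its dimension threshold. Results of Odlyzko [18] and of Kahn, Komlós and Szemerédi [11] give uniqueness for up to $n-O(1)$ random components. They were applied to binary matrix factorization in [23], and they justify the projection rule for associative memories [12, 19]. We prove the matching converse.

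Several ideas in our proof have precedents:

- Weighted second moments appear in [1], and second moments for symmetric perceptrons in [2].
- Our measure is a smoothed and truncated form of the mean-field fit, whose couplings are the inverse covariance [13].
- The Fourier analysis of sign sums with generic weights is in the spirit of [14].
- We stratify by arithmetic structure as in [20], use a perturbation akin to random rounding [16], and bound determinants through distances as in [25].

### 1.3 Organization

Section 2 defines the problem. Section 3 states the results and explains the main idea. The longer proofs are in Appendices A–E.

## 2 Model and Learning Problem

### 2.1 Maximum Likelihood

For couplings $J=(J_{ij})_{i<j}$ and $x\in\{\pm1\}^n$, let
$$H_J(x)=\sum_{i<j}J_{ij}x_ix_j,\qquad P_J(x)\propto e^{-H_J(x)}.$$
A *ground state* is a minimizer of $H_J$ on the cube. Given samples $x^1,\dots,x^m$, let $X$ be the $n\times m$ matrix with these columns, and set
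$$\Sigma=\frac1mXX^T,\qquad \bar H_J=\frac1m\sum_{\mu}H_J(x^\mu).$$
The MLE *exists* if $\prod_\mu P_J(x^\mu)$ attains its supremum over $J$. The cut polytope is $\mathcal C_n=\operatorname{conv}\{xx^T:x\in\{\pm1\}^n\}$. We use the following standard fact [3, 28].

**Lemma 1.** *The following are equivalent:*

1. *The MLE exists.*
2. *$\Sigma$ lies in the relative interior of $\mathcal C_n$.*
3. *There is no $J\ne0$ for which every sample is a ground state.*

*In this case the fitted model $\hat P$ has the largest entropy among distributions on the cube with second moment matrix $\Sigma$.*

Condition 3 is preserved when samples are added.

### 2.2 Sign Component Decompositions

A *sign component decomposition* of $A\in\mathcal C_n$ writes $A$ as a convex combination, with positive weights, of distinct matrices $xx^T$ [15]. Neither the weights nor the number of components is prescribed.

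### 2.3 Generative Model

The samples are independent and uniform on $\{\pm1\}^n$. "With high probability" means with probability tending to one as $n\to\infty$. Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy.

## 3 The Threshold and Its Consequences

### 3.1 Fewer Samples Than Spins

We begin with the side of the threshold that follows from known results.

**Proposition 2.** *If $m\le n-1$, the MLE does not exist. Moreover, there is a constant $C_0$ such that for $m\le n-C_0$, with high probability:*

1. *Some $H_J$ has exactly $\pm x^1,\dots,\pm x^m$ as its ground states.*
2. *Every likelihood-maximizing sequence of models converges to the uniform distribution on these $2m$ points.*
3. *Every convex combination of the matrices $x^\mu(x^\mu)^T$ has a unique sign component decomposition.*

*Proof.* Let $\Pi\neq0$ be the projection onto the orthogonal complement of the samples. On the cube, $x^T\Pi x=\operatorname{tr}\Pi+H_J(x)$ for some $J$. This function is nonnegative, vanishes on the samples, and has positive mean. So $J\ne0$, and Lemma 1 gives the first claim.

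By [11], for $m\le n-C_0$, with high probability the samples are linearly independent and their span contains no sign vectors besides the $\pm x^\mu$. This gives item 1.

Every $P_J$ is invariant under $x\mapsto-x$. Among invariant distributions, the uniform one on $\{\pm x^\mu\}$ is the unique likelihood maximizer, and it equals $\lim_{t\to\infty}P_{tJ}$. Item 2 follows by compactness.

For item 3, every component lies in the range of the matrix, so it is one of the $\pm x^\mu$. Linear independence then determines the weights. ∎

### 3.2 Existence of the Estimator

**Theorem 1.** *There is a constant $c>0$ such that, for every $m\ge n$, the MLE exists with probability $1-O(n^{-c})$.*

By Lemma 1, applied to the first $n$ samples, this is a consequence of the following result.

**Theorem 2.** *Let $m=n$. With probability $1-O(n^{-c})$, simultaneously for all $J\ne0$,*
$$\#\{x\in\{\pm1\}^n:H_J(x)<\bar H_J\}\ \ge\ (2/\sqrt e)^n\,e^{-o(n)}.$$

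The proof is in Appendices A–D. To see where the constant comes from, use the coordinates $y=X^{-1}x$. The samples become the standard basis, so the sample average of a quadratic form equals its average over the unit sphere. If $X$ were Gaussian, $|X^{-1}x|^2$ would be distributed as $n/G^2$ with $G$ standard normal. A given vertex would then land near the unit sphere with probability about $e^{-n/2}$. Since $\log2>\frac12$, exponentially many vertices should do so.

The proof shows, for sign matrices, that such vertices exist and are spread out enough to see every quadratic form fall below its spherical average.

**Remark.** With external fields the threshold is $n+1$. Indeed, let $\epsilon$ be an independent uniform sign. The map $x\mapsto(\epsilon,\epsilon x)$ turns that problem into ours on $n+1$ spins.

### 3.3 Entropy of the Fitted Model

**Theorem 3.** *For $m\ge n$, with high probability $\operatorname{Ent}(\hat P)\ge(\log2-\frac12-o(1))n$. For $m=n$,*
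$$\frac1n\operatorname{Ent}(\hat P)\to\log2-\frac12\approx0.193\quad\text{in probability},$$
*and the base $2/\sqrt e$ in Theorem 2 cannot be increased.*

The proof is in Appendix E. In comparison, the limiting fit in Proposition 2 has entropy $\log(2m)$.

### 3.4 Uniqueness of Decompositions and Storage Capacity

**Corollary 3.** *Let $m\ge n$. With high probability, no $H_J$ with $J\neq0$ has all the samples as ground states. Moreover, every convex combination of the $x^\mu(x^\mu)^T$ with positive weights has infinitely many sign component decompositions.*

*Proof.* The first claim is Theorem 1 together with Lemma 1. It says that no proper face of $\mathcal C_n$ contains all the $x^\mu(x^\mu)^T$. Each combination with positive weights is therefore a relative interior point, and hence a positive combination of all $2^{n-1}$ vertices. These vertices are affinely dependent for $n\ge4$, so the weights can be varied continuously. ∎

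Thus the projection rule stores the optimal number of random ground states, up to an additive constant.

### 3.5 Summary Table

The entries hold with high probability.

| Samples | MLE | Entropy of the (limiting) fit | Decomposition |
|---|---|---|---|
| $m\le n-C_0$ | does not exist | $\log(2m)$ | unique |
| $n-C_0<m<n$ | does not exist | not determined here | not determined here |
| $m=n$ | exists | $(\log2-\frac12+o(1))n$ | not unique |
| $m>n$ | exists | at least $(\log2-\frac12-o(1))n$ | not unique |

## Appendix A: A Reweighted Gaussian Measure

From now on $m=n$, unless stated otherwise, and $n$ is large. The *rows* of $X$ are $\xi_1,\dots,\xi_n$, and $\xi$ is a generic uniform sign vector. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma=N(0,I_n/n)$.

Fix a sufficiently small absolute constant $\kappa>0$, and put
$$\eta=n^{-1/2+\kappa},\qquad\delta=n^{-4},\qquad T=n^{4+\kappa}.$$
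The constants implicit in $n^{O(\kappa)}$ do not depend on $\kappa$. The constants $C,c>0$ may change from line to line. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$.

We use four published facts.

- **(F1)** $\mathbb P(\|X\|>C(\sqrt n+t))\le2e^{-t^2}$ for $t>0$ [27].
- **(F2)** For an orthogonal projection $\Pi$ of rank $r$ and $0<\varepsilon<1$, $\mathbb P(|\Pi\xi|^2\le(1-\varepsilon)r)\le2e^{-c\varepsilon^2r}$ [21].
- **(F3)** The least singular value satisfies $\mathbb P(s_{\min}(X)\le\varepsilon/\sqrt n)\le C\varepsilon+e^{-cn}$ [20].
- **(F4)** For a random vector $V\in\mathbb R^2$ and $r>0$, $\sup_v\mathbb P(|V-v|\le3r)\le Cr^2\int_{|t|\le1/r}|\mathbb Ee^{it\cdot V}|\,dt$ [9].

### A.1 The weight

Let $U$ have a fixed smooth even density supported in $[-\frac12,\frac12]$, and let $\epsilon$ be an independent uniform sign. Let $\psi$ be the density of $\sqrt{1-\delta^2\mathbb EU^2}\,\epsilon+\delta U$, and let $\varphi$ be the standard normal density. Define
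$$w=\psi/\varphi,\qquad g=w-1.$$
The function $w$ is even, nonnegative, and supported within $\delta$ of $\pm1$. It satisfies
$$\|w^{(j)}\|_\infty\le C_j\delta^{-j-1},\qquad|\hat w(t)|\le C_j\min\{1,(\delta|t|)^{-j}\},\qquad\int_0^\infty w=\frac{\sqrt{2\pi e}}2+O(\delta).\tag{1}$$

Write $g(u)=\int e^{itu}\,d\Lambda(t)$, where $\Lambda$ is $\hat w(t)\,dt/2\pi$ minus a unit atom at $0$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. Integration by parts gives
$$\int(it)^je^{-t^2/2}d\Lambda=\int g^{(j)}\varphi=\int\mathrm{He}_j\,(\psi-\varphi).$$
Since $\psi$ is even with variance one, and $\mathrm{He}_4(\pm1)=-2$, we obtain
$$\int t^je^{-t^2/2}d\Lambda=0\quad(0\le j\le3),\qquad\int t^4e^{-t^2/2}d\Lambda=-2+O(\delta).\tag{2}$$

### A.2 Typical vectors

Call $Y\in\mathbb R^{n\times k}$ *$\rho$-resonant* if $\operatorname{dist}(Yt,\pi\mathbb Z^n)\le\rho$ for some $t\in\mathbb R^k$ with $n^{1/3}\le|t|\le T$.

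**Lemma 4.** *For $k\le4$ and $\rho\ge1$, the set of $\rho$-resonant $Y$ with $\|Y\|\le3$ has $\gamma^{\otimes k}$-measure at most $(C\rho n^{-1/3})^n$.*

*Proof.* Take a $\frac13$-net of the annulus, of size $n^{O(1)}$. A resonant $Y$ has $\operatorname{dist}(Yt,\pi\mathbb Z^n)\le2\rho$ at some net point. For fixed $t$, the coordinates of $Yt$ modulo $\pi$ are independent, with densities at most $Cn^{1/6}$. A ball of radius $2\rho$ has volume at most $(C\rho/\sqrt n)^n$. A union bound over the net finishes the proof. ∎

For $\lambda\in\{1,2\}$, let $\mathcal G_\lambda$ be the set of $y\in\mathbb R^n$ that are not $(2n^\kappa/\lambda)$-resonant and satisfy
$$\big||y|^2-1\big|\le\lambda\eta,\qquad\|y\|_\infty\le\lambda\eta,\qquad\|y\|_4^4\le4\lambda/n.$$
Call $Y=(y_1,\dots,y_k)$ *regular* if its columns lie in $\mathcal G_2$, it is not $n^\kappa$-resonant, and $|y_j\cdot y_l|\le4\eta$ for $j\ne l$. Lemma 4 and standard moment bounds show that $\gamma(\mathcal G_1^c)$ is negligible. So is the measure of the irregular $k$-tuples, for $k\le4$.

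### A.3 The measure

The closed $3n^{-6}$-neighborhood of $\mathcal G_1$ in $\ell_\infty$ lies in $\mathcal G_2$. Convolve the indicator of the $2n^{-6}$-neighborhood with a product of smooth probability densities supported in $[-n^{-6},n^{-6}]$. This gives a deterministic smooth function $\chi:\mathbb R^n\to[0,1]$ that equals one near $\mathcal G_1$ and is supported in $\mathcal G_2$. Its partial derivatives of order at most six are $n^{O(1)}$.

Define
$$W(x)=\prod_{i=1}^nw(x_i),\qquad d\nu(y)=\chi(y)\,W(Xy)\,d\gamma(y),$$
and the single-row averages
$$p_1(y)=\mathbb E\,w(\xi\cdot y),\qquad p_2(y,y')=\mathbb E\,w(\xi\cdot y)\,w(\xi\cdot y').$$

## Appendix B: Estimates for a Single Row

The characteristic function of $Y^T\xi$ is $\Phi_Y(t)=\prod_\mu\cos((Yt)_\mu)$. It satisfies
$$|\Phi_Y(t)|\le\exp\!\big(-\tfrac12\operatorname{dist}(Yt,\pi\mathbb Z^n)^2\big).\tag{3}$$
Suppose that $Y$ has $k\le4$ columns, all in $\mathcal G_2$. Then
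$$\|Yt\|_\infty<1\quad\text{and}\quad\operatorname{dist}(Yt,\pi\mathbb Z^n)=|Yt|\qquad\text{for }|t|\le n^{1/3}.\tag{4}$$
If $Y$ is also not $n^\kappa$-resonant, then for each fixed $j$,
$$\int_{|t|>n^{1/3}}|t|^j\,|\Phi_Y(t)|\,d|\Lambda|^{\otimes k}(t)\quad\text{is negligible}.\tag{5}$$
To see this, use (3) for $|t|\le T$. For $|t|>T$, use the decay of $\hat w$ in (1) and $\delta T=n^\kappa$.

**Lemma 5.** *If $(y_1,\dots,y_k)$ is regular, $k\le4$ and $d\in\{0,1,2,3\}$, then*
$$\Big|\mathbb E\prod_{j=1}^kg^{(d)}(\xi\cdot y_j)\Big|\le C\eta^{k(4-d)/2}.\tag{6}$$
*For $y\in\mathcal G_2$,*
$$p_1(y)=1-\tfrac14(|y|^2-1)^2+\tfrac16\|y\|_4^4+O(\eta^3).\tag{7}$$
*In particular, $p_1\le1+C/n$ on $\mathcal G_2$.*

*Proof.* Consider the entire function $\Psi(t)=e^{t^Tt/2}\Phi_Y(t)$. For complex $t$ with $|t|\le\eta^{-1/2}$ we have $\|Yt\|_\infty\le4\sqrt\eta$, and so
$$\log\Psi(t)=-\tfrac12t^T(Y^TY-I)t+O(\|Yt\|_4^4)=O(\eta|t|^2+|t|^4/n)=O(1).$$
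By Cauchy's estimate on complex lines, the homogeneous part of $\Psi$ of degree $j$ is at most $C(\sqrt\eta\,|t|)^j$ in absolute value. Hence, for $|t|\le R:=\frac12\eta^{-1/2}$, the Taylor polynomial $\Psi_{<j}$ of degree less than $j$ satisfies
$$|\Psi(t)-\Psi_{<j}(t)|\le C(\sqrt\eta\,|t|)^j.$$

The expectation in (6) equals $\int\prod_l(it_l)^d\,\Phi_Y\,d\Lambda^{\otimes k}$. By (3)–(5), the region $|t|>R$ contributes negligibly. The same is true with $e^{-|t|^2/2}\Psi_{<j}$ in place of $\Phi_Y$. The expectation is therefore
$$\int\prod_l(it_l)^d\,e^{-|t|^2/2}\,\Psi_{<j}(t)\,d\Lambda^{\otimes k}+O(\eta^{j/2}).$$
Take $j=k(4-d)$. Every monomial of $\Psi_{<j}$ has a variable with exponent at most $3-d$, so the integral vanishes by (2). This proves (6).

For (7), take $k=1$, $d=0$ and $j=6$. Only the coefficient of $t^4$ contributes, and it equals $\frac18(|y|^2-1)^2-\frac1{12}\|y\|_4^4$. ∎

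For a pair $Y=(y,y')$, put
$$Q=Y^TY,\qquad a=\tfrac12|y+y'|^2,\qquad b=\tfrac12|y-y'|^2,\qquad\sigma^2=\lambda_{\min}(Q).$$
Call the pair *close* if $\min_\pm|y\pm y'|<n^{-\kappa}$. If a pair in $\mathcal G_2^2$ is not close, then
$$\sigma^2\ge\min(a,b)-2\eta\ge n^{-2\kappa}/4.\tag{8}$$

**Lemma 6.** *If $(y,y')\in\mathcal G_2^2$ is neither close nor $n^\kappa$-resonant, then*
$$p_2(y,y')\le(\det Q)^{-1/2}\Big(\frac{e^{1-1/a}+e^{1-1/b}}2+\frac C{n\sigma^4}\Big).$$

*Proof.* We have $p_2=(2\pi)^{-2}\int\hat w(t_1)\hat w(t_2)\Phi_Y(t)\,dt$. For $|t|\le n^{1/3}$, write $\Phi_Y(t)=e^{-t^TQt/2-\theta}$, where $0\le\theta\le C\|Yt\|_4^4\le C|t|^4/n$. By (5) and (8), replacing $\Phi_Y$ by $e^{-t^TQt/2}$ everywhere costs at most $C(\det Q)^{-1/2}/(n\sigma^4)$.

After this replacement the integral equals
$$(\det Q)^{-1/2}\,\mathbb E\exp\!\big(\tfrac12|V|^2-\tfrac12V^TQ^{-1}V\big),\qquad V\sim\psi\otimes\psi.$$
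Rounding $V$ to a uniform point $v\in\{\pm1\}^2$ changes the exponent by $O(\delta/\sigma^2)$. Finally, $v^TQ^{-1}v\ge|v|^4/(v^TQv)$. The right side is $2/a$ for $v=\pm(1,1)$ and $2/b$ for $v=\pm(1,-1)$. ∎

## Appendix C: The Contribution of Irregular Pairs

For $n-6\le N\le n$, let $W_N(y)=\prod_{i\le N}w(\xi_i\cdot y)$. Put $\beta=\sqrt e/2<1$.

**Lemma 7.** *There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le e^{-cn\log^2n}$ on which $\|X\|\le\sqrt n\log n$ and, for all such $N$ and all $s\in\{\pm1\}^N$,*
$$\int_{\mathcal G_2}\mathbf 1\{\operatorname{sign}(\xi_i\cdot y)=s_i\text{ for all }i\le N\}\,W_N(y)\,d\gamma(y)\le\beta^ne^{o(n)}.$$

*Proof.* The norm bound is (F1). Let $\ell=\lceil n^{0.9}\rceil$. Call a row $i\le n-\ell$ *bad* if its squared distance to the span of the earlier rows is below $(1-n^{-0.1})(n-i+1)$. By (F2), this has conditional probability at most $2e^{-cn^{0.7}}$ given the earlier rows. So the probability of at least $\ell$ bad rows is at most $2^n(2e^{-cn^{0.7}})^\ell\le e^{-c'n^{1.6}}$.

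Otherwise, the set $I$ of rows $i\le n-\ell$ that are not bad has size at least $n-2\ell$, and
$$\det(X_IX_I^T)\ge\prod_{i\in I}(1-n^{-0.1})(n-i+1)\ge n!\,e^{-o(n)}.$$
The factors of $W_N$ outside $I$ multiply to at most $(C/\delta)^{2\ell}=e^{o(n)}$. On $\mathcal G_2$, the density of $\gamma$ is at most $(n/2\pi e)^{n/2}e^{o(n)}$.

Change variables to $X_Iy$ on the row space of $X_I$. The component of $y$ in the kernel ranges over a set of volume at most $4^{2\ell}$. By (1), the integral is at most
$$\Big(\frac n{2\pi e}\Big)^{n/2}\Big(\frac{\sqrt{2\pi e}}2\Big)^n\frac{e^{o(n)}}{\sqrt{n!}}=\beta^ne^{o(n)}.\qquad∎$$

**Lemma 8.** *For $n-6\le N\le n$, the integral of $p_2^N$ against $\gamma^{\otimes2}$ over the irregular pairs in $\mathcal G_2^2$ is negligible.*

*Proof.* We have $p_2(y,y')^N=\mathbb E\,W_N(y)W_N(y')$. Since $W_N\le e^{O(n\log n)}$, the event $\mathcal A^c$ contributes negligibly to this expectation. We split the irregular pairs into three classes.

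**Close pairs.** Suppose that $\mathcal A$ holds, $|y\mp y'|<n^{-\kappa}$ and $W_N(y)W_N(y')>0$. Then $|X(y\mp y')|^2\le n^{1-2\kappa}\log^2n$. So the signs of $\xi_i\cdot y$ and $\pm\xi_i\cdot y'$ differ for only $o(n)$ indices $i\le N$.

Given $y$, this leaves $e^{o(n)}$ sign patterns for $y'$. By Lemma 7, the integral over $y'$ is at most $\beta^ne^{o(n)}$. The remaining integral over $y$ has expectation $\int_{\mathcal G_2}p_1^N\,d\gamma\le C$. The contribution is exponentially small.

**Pairs that are $n^\kappa$-resonant and not close.** Divide these into $O(\log n)$ classes according to the least norm of a resonating $t$. Let $\mathcal E$ be the class in which this norm lies in $[D,2D)$, where $n^{1/3}\le D\le T$. Put $r=n^{2\kappa}/D\ge\delta$, and let $\mathcal E^+$ be the open $r$-neighborhood of $\mathcal E$ in Frobenius norm.

Every $Y'\in\mathcal E^+$ is $3n^{2\kappa}$-resonant and has $\|Y'\|_F\le2$. The density of $\gamma^{\otimes2}$ at such a point is at least $(cn)^n$, so Lemma 4 gives
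$$\operatorname{vol}(\mathcal E^+)\le(Cn^{2\kappa-4/3})^n.\tag{9}$$

Let $Y'$ be within $r$ of $Y\in\mathcal E$, and let $|t|\le1/r<D$. Then $|Y't-Yt|\le1$. For $|t|\le n^{1/3}$, the distance from $Yt$ to $\pi\mathbb Z^n$ is at least $n^{-\kappa}|t|/2$, by (4) and (8). For larger $|t|$ it exceeds $n^\kappa$, by the definition of $D$. Hence (3) gives $\int_{|t|\le1/r}|\Phi_{Y'}|\le Cn^{2\kappa}$. By (F4),
$$\mathbb P\big(\operatorname{dist}(Y'^T\xi,\{\pm1\}^2)\le3r\big)\le Cr^2n^{2\kappa}.\tag{10}$$

Let $\mathcal B$ be the event that $W_N(y)W_N(y')>0$ for some $Y=(y,y')\in\mathcal E$. Fix $X\in\mathcal B$ and such a $Y$. Let $\Delta\in\mathbb R^{n\times2}$ have independent entries, uniform on the centered interval of half-length $r/(\sqrt n\log n)$. Then $\|\Delta\|_F<r$. By Hoeffding's inequality, with probability at least $\frac12$ all entries of $X\Delta$ are at most $r$ in absolute value.

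Thus, on $\mathcal B$, the set of $Y'\in\mathcal E^+$ for which each of $\xi_1,\dots,\xi_N$ satisfies the event in (10) has volume at least $(r^2/(n\log^2n))^n$. Its expected volume is bounded by (9) and (10). Markov's inequality gives
$$\mathbb P(\mathcal B)\le n^{O(1)}\big(Cn^{4\kappa-1/3}\log^2n\big)^n\le n^{-n/4}.$$
On $\mathcal A$, Lemma 7 gives $\int_{\mathcal G_2}W_N\,d\gamma\le2^n$. So this class contributes at most $4^nn^{-n/4}$ on $\mathcal A$.

**The remaining pairs.** Here Lemma 6 applies, and $q=y\cdot y'$ satisfies $|q|>4\eta$. Put $\bar s=(a+b)/2=\frac12\operatorname{tr}Q$, so that $|\bar s-1|\le2\eta$.

We have $e^{1-1/u}\le u$ for all $u>0$, and $e^{1-1/u}\le u-c(u-1)^2$ on $[1,3]$. Also, $\max(a,b)=\bar s+|q|$ lies in $[1+|q|/2,\,3]$. Finally, $1/(n\sigma^4)=o(q^2)$. For $|q|\le\frac12$ this holds because $\sigma\ge\frac12$ and $|q|>4\eta$, and otherwise it follows from (8). Lemma 6 now yields
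$$p_2\le(\det Q)^{-1/2}(\bar s-cq^2).$$

Under $\gamma^{\otimes2}$, the matrix $Q$ has the Wishart density
$$\frac{(n/2)^n}{\sqrt\pi\,\Gamma(\frac n2)\Gamma(\frac{n-1}2)}(\det Q)^{(n-3)/2}e^{-n\bar s}\le n^{O(1)}(\det Q)^{(n-3)/2}e^{n(1-\bar s)}.$$
In the product of this density with the bound on $p_2^N$, the determinants cancel up to a factor $n^{O(1)}$. Since $\bar se^{1-\bar s}\le1$, the product is at most
$$n^{O(1)}(1-cq^2)^N\le n^{O(1)}e^{-cn^{2\kappa}}.$$
As $Q$ ranges over a bounded set, the contribution is negligible. ∎

## Appendix D: Proof of Theorem 2

### D.1 Derivatives of the weight

For a multi-index $\alpha\in\{0,1,2,3\}^n$ of total order $|\alpha|\le6$ and support $S$, define
$$Z_\alpha=\int\chi(y)\,(\partial^\alpha W)(Xy)\,d\gamma(y),\qquad M_\alpha=\mathbb E[Z_\alpha\mid\xi_i,\ i\in S],\qquad\lambda_\alpha=\prod_{i\in S}\eta^{4-\alpha_i}.$$
In particular, $Z_0$ is the total mass of $\nu$.

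**Lemma 9.** *We have $c\le\mathbb EZ_0\le C$, and*
$$\mathbb EZ_\alpha^2\le C\lambda_\alpha,\qquad\mathbb E(Z_\alpha-M_\alpha)^2\le Cn\eta^4\lambda_\alpha,\qquad\mathbb EM_\alpha^4\le C\lambda_\alpha^2.$$

*Proof.* We have $\mathbb EZ_0=\int\chi p_1^n\,d\gamma\le C$. By (7), $p_1\ge1-1/n$ on $\{y\in\mathcal G_1:||y|^2-1|\le n^{-1/2}\}$. This set has measure at least $c$, which gives the lower bound.

Put $N=n-|S|$ and
$$K_k(y_1,\dots,y_k)=\prod_{j=1}^k\chi(y_j)\prod_{i\in S}\mathbb E\prod_{j=1}^kg^{(\alpha_i)}(\xi\cdot y_j).$$
Since the rows are independent,
$$\mathbb EZ_\alpha^2=\int K_2\,p_2^N\,d\gamma^{\otimes2},\qquad\mathbb EM_\alpha^k=\int K_k\prod_jp_1(y_j)^N\,d\gamma^{\otimes k}.$$
We always have $|K_k|\le n^{O(1)}$. So irregular tuples contribute negligibly to the first integral by Lemma 8, and to the second because $p_1^N\le C$ on $\mathcal G_2$.

On regular tuples, (6) gives $|K_k|\le C\lambda_\alpha^{k/2}$. On regular pairs it also gives
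$$p_2(y,y')-p_1(y)p_1(y')=\operatorname{Cov}\big(g(\xi\cdot y),g(\xi\cdot y')\big)=O(\eta^4).$$
Hence $p_2^N\le C$ and $|p_2^N-p_1(y)^Np_1(y')^N|\le Cn\eta^4$ there. The three bounds follow, using $\mathbb E(Z_\alpha-M_\alpha)^2=\mathbb EZ_\alpha^2-\mathbb EM_\alpha^2$. ∎

The *type* of $\alpha$ is the multiset of its nonzero entries. A type with $v$ entries and total order $j$ contains at most $n^v$ multi-indices, each with $\lambda_\alpha=\eta^{4v-j}$.

Apply Markov's inequality, with a factor $n^\kappa$, to the sums of $Z_\alpha^2$, $(Z_\alpha-M_\alpha)^2$ and $M_\alpha^4$ over each type. With probability $1-O(n^{-\kappa})$, we get $c\le Z_0\le C$ and, for every type,
$$\Big(\sum_\alpha Z_\alpha^2\Big)^{1/2}\le n^{(j-2v)/4+O(\kappa)}.\tag{11}$$
On the same event, the inequality $|Z_\alpha|\le\big(\sum(Z_\alpha-M_\alpha)^2\big)^{1/2}+\big(\sum M_\alpha^4\big)^{1/4}$ gives
$$\max_\alpha|Z_\alpha|\le n^{O(\kappa)}\big(n^{(j-2v-2)/4}+n^{(j-3v)/4}\big).\tag{12}$$
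Up to the factor $n^{O(\kappa)}$, this is $n^{-1/4}$ for type $(2)$, $n^{-1/2}$ for type $(2,2)$, and $1$ for type $(3,3)$.

### D.2 Three moments of a quadratic function

For a symmetric matrix $A$, write $\tilde A=XAX^T/n$.

**Lemma 10.** *With probability $1-O(n^{-\kappa})$, we have $Z_0\le C$, and the following holds for every symmetric $B$ with $\|B\|_F=1$ and $\operatorname{diag}\tilde B=0$. The function $f(y)=n\,y^TBy-\operatorname{tr}B$ satisfies*
$$\Big|\int f\,d\nu\Big|\le n^{-1/2+O(\kappa)},\qquad\int f^2d\nu\ge c,\qquad\Big|\int f^3d\nu\Big|\le n^{O(\kappa)}.$$

*Proof.* Let $D_A=\frac1n\sum_{\mu,\mu'}A_{\mu\mu'}\partial_\mu\partial_{\mu'}$. For smooth compactly supported $F$,
$$\begin{aligned}\int fF\,d\gamma&=\int D_BF\,d\gamma,\\ \int f^2F\,d\gamma&=\int(D_B^2+4D_{B^2}+2)F\,d\gamma,\\ \int f^3F\,d\gamma&=\int(D_B^3+12D_BD_{B^2}+24D_{B^3}+6D_B+8\operatorname{tr}B^3)F\,d\gamma.\end{aligned}\tag{13}$$
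By analytic continuation and Fourier inversion, it suffices to check these for $F=e^{\sqrt n\,\theta\cdot y}$. Under this tilt, the first three cumulants of $f$ are $\theta^TB\theta$, $2+4\theta^TB^2\theta$ and $8\operatorname{tr}B^3+24\theta^TB^3\theta$, which gives (13).

Take $F(y)=\chi(y)W(Xy)$. The terms in which a derivative falls on $\chi$ are supported in $\mathcal G_2\setminus\mathcal G_1$. Uniformly in $B$, their total is at most
$$n^{O(1)}\sum_{|S|\le6}\int_{\mathcal G_2\setminus\mathcal G_1}\prod_{i\notin S}w(\xi_i\cdot y)\,d\gamma.$$
This has expectation at most $n^{O(1)}\gamma(\mathcal G_1^c)$, so it is at most $1/n$ except with negligible probability.

By the chain rule, the remaining part of $\int D_{A_1}\cdots D_{A_k}F\,d\gamma$ is
$$L(A_1,\dots,A_k)=\sum_{i_1,j_1,\dots,i_k,j_k}\ \prod_{l=1}^k(\tilde A_l)_{i_lj_l}\ Z_\alpha,$$
where $\alpha_i$ counts the occurrences of $i$ among the $2k$ indices.

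Work on $\mathcal A$ and on the event of (11)–(12). For $A\in\{B,B^2,B^3\}$ we have $\|\tilde A\|_F\le\log^2n$. The matrices $B^2$ and $B^3$ have nuclear norm at most one, so for them $\sum_i|\tilde A_{ii}|\le\log^2n$ as well.

Split $L$ according to which indices coincide. Since $\tilde B$ has zero diagonal, no index occurs more than three times in the terms of (13). By Cauchy–Schwarz and (11), a pattern with $v$ distinct indices contributes at most $n^{(k-v)/2+O(\kappa)}$. We use this bound except where (12) is cited.

- **$L(B)$.** Only $v=2$ occurs, giving $n^{-1/2+O(\kappa)}$.
- **$L(B^2)$ and $L(B^3)$.** The case $v=2$ is as above. The case $v=1$ has type $(2)$ and gives $n^{-1/4+O(\kappa)}$ by (12).
- **$L(B,B)$.** The cases $v\ge3$ give $n^{-1/2+O(\kappa)}$. The case $v=2$ has type $(2,2)$ and coefficients $\tilde B_{ij}^2$. It gives the same bound by (12).
- **$L(B,B^2)$.** Here $v\ge2$, giving $n^{O(\kappa)}$.
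- **$L(B,B,B)$.** The cases $v\ge3$ give $n^{O(\kappa)}$. The case $v=2$ has type $(3,3)$ and coefficients $\tilde B_{ij}^3$. It gives the same bound by (12).

Substituting in (13) proves the first and third claims, and shows that $\int f^2d\nu=2Z_0+o(1)\ge c$. ∎

### D.3 Conclusion

Work on the intersection of $\mathcal A$, the event of Lemma 10, and $\{s_{\min}(X)\ge1/n\}$. By (F3), this has probability $1-O(n^{-\kappa})$.

Fix any $J\ne0$. Let $A$ be symmetric, with off-diagonal entries $J_{ij}/2$ and a diagonal $d\in\mathbb R^n$ to be chosen. Since $\Sigma$ has unit diagonal, for every $d$ we have
$$H_J(x)-\bar H_J=x^TAx-\operatorname{tr}(A\Sigma)\qquad\text{on the cube}.$$

Put $B=X^TAX/n\ne0$, so that $\tilde B=\Sigma A\Sigma$. The diagonal of $\tilde B$ is an affine function of $d$, and its linear part is the entrywise square of $\Sigma$. That matrix is positive definite by the Schur product theorem. We may therefore choose $d$ so that $\operatorname{diag}\tilde B=0$.

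After multiplying $J$ and $d$ by a positive number, $\|B\|_F=1$. The function $f$ of Lemma 10 then satisfies
$$f(X^{-1}x)=H_J(x)-\bar H_J\qquad\text{on the cube}.$$

For $y$ in the support of $\nu$, let $s=\operatorname{sign}(Xy)$. Then $|Xy-s|\le\delta\sqrt n$, so $|y-X^{-1}s|\le n^{-5/2}$. It follows that
$$H_J(s)-\bar H_J\le h(y):=f(y)+1/n.\tag{14}$$
The function $h$ obeys the same three moment bounds as $f$, and $|h|\le3n$ on the support of $\nu$.

Suppose that $\nu(h<0)\le n^{-3}$. Then the positive part $h_+$ also obeys these bounds, and Cauchy–Schwarz gives
$$c\le\Big(\int h_+^2\,d\nu\Big)^2\le\int h_+\,d\nu\int h_+^3\,d\nu\le n^{-1/2+O(\kappa)}.$$
This is impossible for small $\kappa$ and large $n$. Hence $\nu(h<0)>n^{-3}$.

By Lemma 7, each sign pattern $s$ carries $\nu$-mass at most $\beta^ne^{o(n)}$. So at least $\beta^{-n}e^{-o(n)}$ patterns occur on $\{h<0\}$. By (14), each of them satisfies $H_J(s)<\bar H_J$. ∎

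## Appendix E: Proof of Theorem 3

### E.1 Lower bound

Let $m=n$, suppose that the conclusion of Theorem 2 holds, and let $J$ be the MLE. If $J=0$, the entropy is $n\log2$. Otherwise, moment matching and Theorem 2 give
$$\operatorname{Ent}(\hat P)=\log\sum_xe^{\bar H_J-H_J(x)}\ge\big(\log2-\tfrac12-o(1)\big)n.$$

Now let $m>n$. By Markov's inequality, with high probability the conclusion of Theorem 2 holds for all but an $o(1)$ fraction of the $n$-subsets of the samples. Assign to each such subset its fitted model, and to every other subset its empirical distribution. The uniform mixture of these distributions has second moment matrix $\Sigma$. Concavity of entropy and Lemma 1 give the claimed bound.

### E.2 Upper bound

Let $m=n$. We show that with high probability
$$\mathcal Z:=\sum_{x\in\{\pm1\}^n}e^{-x^T\Sigma^{-1}x/2}\le(2/e)^ne^{o(n)}.\tag{15}$$
This suffices. The function $x^T\Sigma^{-1}x$ has mean $n$ both under $\hat P$ and on the samples. Gibbs' inequality gives $\operatorname{Ent}(\hat P)\le n/2+\log\mathcal Z$, as required. Moreover, this function is nonconstant with high probability, and at most $e^{n/2}\mathcal Z\le(2/\sqrt e)^ne^{o(n)}$ vertices lie below its sample average.

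Fix $\varepsilon\in(0,1)$, and let $\omega(u)=\varepsilon^{-1/2}\sum_\pm e^{-(1\pm u)^2/2\varepsilon}$. We have $\Sigma^{-1}\succeq(\Sigma+\varepsilon I)^{-1}$. Also, $N(0,\Sigma+\varepsilon I)$ is the law of $Xy$, with $y\sim\gamma$, plus independent $N(0,\varepsilon I)$ noise. Therefore
$$\mathcal Z\le\det(\Sigma+\varepsilon I)^{1/2}\int\prod_i\omega(\xi_i\cdot y)\,d\gamma(y).$$

By the Marchenko–Pastur law [22, 24] and (F1), $\frac1n\log\det(\Sigma+\varepsilon I)$ converges in probability to
$$\frac1{2\pi}\int_0^4\log(u+\varepsilon)\sqrt{\frac{4-u}u}\,du,$$
which tends to $-1$ as $\varepsilon\downarrow0$. By Markov's inequality, it remains to prove
$$\int\big(\mathbb E\,\omega(\xi\cdot y)\big)^nd\gamma\le\big(2e^{(\varepsilon-1)/2}\big)^ne^{o(n)}.\tag{16}$$

Since $\omega\le2/\sqrt\varepsilon$, the region $|y|^2>K$ contributes at most $1$ for a suit$K=K(\varepsilon)$. For the other $y$, let $S=\{\mu:|y_\mu|>n^{-1/4}\}$, so that $|S|\le K\sqrt n$. Put $\zeta=\xi_S\cdot y_S$ and $\tau=|y_{S^c}|^2+\varepsilon$.

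Replacing the signs outside $S$ one at a time by standard Gaussians changes $\mathbb E\,\omega(\xi\cdot y)$ by at most $C_\varepsilon\sum_{\mu\notin S}|y_\mu|^3=o(1)$. Thus
$$\mathbb E\,\omega(\xi\cdot y)=\tau^{-1/2}\sum_\pm\mathbb E\,e^{-(1\pm\zeta)^2/2\tau}+o(1).$$
Now use $-u^2/2\tau\le\tau/2-u$ and $\mathbb E\cosh\zeta\le e^{|y_S|^2/2}$ to get
$$\mathbb E\,\omega(\xi\cdot y)\le(2+o(1))\,\tau^{-1/2}e^{(|y|^2+\varepsilon)/2-1}.$$
After raising this to the power $n$, the factor $e^{n|y|^2/2}$ cancels against the density of $\gamma$. A fixed $S$ therefore contributes at most
$$\big(2e^{\varepsilon/2-1}\big)^ne^{o(n)}\Big(\frac n{2\pi}\Big)^{n/2}\int_{|y|^2\le K}\big(|y_{S^c}|^2+\varepsilon\big)^{-n/2}dy.$$

Use polar coordinates for $y_{S^c}$. The radial integral is at most $\sqrt K\,\varepsilon^{-(|S|+1)/2}$. The unit sphere has area $(2\pi e/n)^{n/2}e^{o(n)}$, and $y_S$ ranges over a set of volume at most $(2\sqrt K)^{|S|}$. There are $e^{o(n)}$ choices of $S$. This proves (16), and letting $\varepsilon\downarrow0$ proves (15). ∎
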